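\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\bigOh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dne}{\mathsf{d}_{\mathrm{ne}}}
\newcommand{\nen}{\mathrm{ne}}
\newcommand{\ddim}{\mathrm{ddim}(\X)}
\newcommand{\Sin}{S_{\mathrm{in}}}
\newcommand{\Sout}{S_{\mathrm{out}}}

\title{Coresets for the Nearest-Neighbor Rule:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a set $P$ of $n$ labeled points, an \emph{$\eps$-coreset for the nearest-neighbor rule} is a subset that assigns to every query the label of one of its $\eps$-approximate nearest-neighbors in $P$. Flores-Velazco and Mount proved that in doubling metrics small coresets exist and can be found in subquadratic time. Their proof tracks the chromatic density of each query, and it takes its running time from a dynamic data structure of Cole and Gottlieb.

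This paper gives a short proof that needs neither. The coreset property follows from one chain of inequalities, the coreset is chosen by a scan in arbitrary order, and the scan is accelerated by binary trees built by brute force on blocks of $\sqrt n$ points. The only geometric tools are the triangle inequality and the definition of a doubling space. The algorithm is deterministic and allows any number of classes, and the size bound is smaller than the original by a factor of $1/\eps$.
\end{abstract}

\section{Introduction}

Consider a \emph{training set} $P$ of $n$ points in a metric space $(\X,\dd)$, divided into \emph{classes} according to their \emph{labels}. To classify a query $q\in\X$, the \emph{nearest-neighbor rule} finds a training point closest to $q$ and reports its label. Points deep inside a class have little influence on the answers, and \emph{nearest-neighbor condensation} is the task of discarding as many of them as possible.

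Classical condensation protects only the answers at the training points. Flores-Velazco and Mount~\cite{FM20} introduced \emph{coresets} for the nearest-neighbor rule, which protect the answer at every query up to an approximation factor. This paper gives a simpler and self-contained proof of their main theorem.

\paragraph{Preliminaries.}
Write $B(c,r)$ for the closed ball with center $c$ and radius $r$. For a finite set $S$, let $\dd(q,S)=\min_{x\in S}\dd(q,x)$, with $\dd(q,\emptyset)=\infty$. A point $x\in P$ is an \emph{$\eps$-approximate nearest-neighbor} of $q$ if $\dd(q,x)\le(1+\eps)\,\dd(q,P)$. A nonempty set $R\subseteq P$ is an \emph{$\eps$-coreset} if, for every $q\in\X$, each nearest-neighbor of $q$ in $R$ shares its label with some $\eps$-approximate nearest-neighbor of $q$ in $P$.

We assume that there are at least two classes, as otherwise any single point is a coreset. The \emph{enemies} of $p\in P$ are the training points outside its class. Fix a closest enemy $\nen(p)$ and put $\dne(p)=\dd(p,\nen(p))$. Let $\kappa=|\{\nen(p): p\in P\}|$. Scale the metric so that $P$ has diameter $1$, and let $\gamma=\min_{p\in P}\dne(p)$ be the \emph{margin}. Logarithms are in base $2$.

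The space is \emph{doubling}: for some constant $\lambda\ge2$, every ball is covered by $\lambda$ balls of half its radius. Put $\ddim=\log\lambda$. Repeated halving shows that, for $0<r\le t$,
\begin{equation}\label{eq:cover}
\text{a ball of radius $t$ is covered by }\lambda^{\lceil\log(t/r)\rceil}\le(2t/r)^{\ddim}\text{ balls of radius $r$.}
\end{equation}
A distance is evaluated in constant time, and hidden constants may depend on $\lambda$. The algorithm is given $\lambda$, though any constant upper bound would serve.

\paragraph{Related Work.}
Condensation goes back to the consistent subsets of Hart~\cite{Hart} and the selective subsets of Ritter et al.~\cite{Ritter}. Gottlieb, Kontorovich and Nisnevitch~\cite{GKN} used $\gamma$-nets to obtain consistent subsets of bounded size in doubling spaces. Later work with guarantees for all queries includes a data structure for approximate classification~\cite{FM21} and an algorithm for exact reduction~\cite{Eppstein}, both in Euclidean space.

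The only earlier proof of the coreset theorem that we know of is that of Flores-Velazco and Mount~\cite{FM20}. They bound how much condensation can lower the \emph{chromatic density} of a query, which measures the ratio between its distances to the two closest classes (their Lemma~2). They then give separate arguments for queries of high and low density (Theorem~4). Their algorithm $\alpha$-RSS scans the points in order of exact nearest-enemy distance, and a packing argument bounds its output (Theorem~11). Finally, the analysis is carried over to a second algorithm that uses approximate distances (Section~3.3). This step treats the number of classes as a constant, and in doubling spaces it relies on the dynamic search structure of Cole and Gottlieb~\cite{CG}.

Several ingredients below are borrowed. The selectivity condition, the greedy selection test, and the grouping of points by nearest-enemy and scale come from~\cite{FM20}. That this grouping does not need a sorted order is already visible in the analysis of the SFCNN algorithm~\cite{F20,FM20}. Our search tree is a stripped-down ring-separator tree, in the style of Krauthgamer and Lee~\cite{KL} and of Har-Peled and Mendel~\cite{HM}; see~\cite[Section~2.3]{HM} for the use of a smallest dense ball. Controlling overlapping subtrees by a power of their sizes is an idea of Indyk~\cite{Indyk}. Supporting insertions through static blocks is classical~\cite{BS}.

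\paragraph{Contributions.}
We prove the following form of~\cite[Theorem~1]{FM20}.

\begin{theorem}\label{thm:main}
Let $P$ be a training set of $n$ points in a doubling metric space, with any number of classes, and let $0<\eps\le1$. Then $P$ has an $\eps$-coreset for the nearest-neighbor rule of size at most
\[
\kappa\,\Bigl(1+\log\frac1\gamma\Bigr)\Bigl(\frac{108}{\eps}\Bigr)^{\ddim}.
\]
A deterministic algorithm computes it in $\bigOh(n^{3/2}\log n)$ worst-case time. The time bound does not depend on $\eps$, $\gamma$, the spread of $P$, or the number of classes.
\end{theorem}

This implies the original statement, which promises size $\bigOh(\kappa\log\frac1\gamma\,(1/\eps)^{\ddim+1})$ and subquadratic worst-case time.\footnote{As usual, that bound is read with $\eps$ bounded above and with the logarithm at least $1$, since a coreset cannot be empty. For $\eps>1$, use a $1$-coreset.} The proof is simpler in three ways.
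\begin{itemize}
\item Chromatic density is not needed. If condensation changes the label of a query, then the point responsible is itself an enemy of the true nearest-neighbor, and this alone bounds its distance (Lemma~\ref{lem:coreset}).
\item There is one algorithm and one analysis. It takes the points in any order and uses distances known only within a factor of $2$ (Section~\ref{sec:scan}).
\item No search structure is imported. On blocks of $\sqrt n$ points we can afford to inspect all pairs, and then a two-way recursion suffices (Section~\ref{sec:time}).
\end{itemize}
A reader who grants the structure of~\cite{CG}, as the original proof does, can skip Lemmas~\ref{lem:tree} and~\ref{lem:blocks}, and obtains $\bigOh(n\log n)$ time.

\section{Coreset Characterization}

Throughout, let $\rho=\eps/(2+\eps)$, so that $(1+\rho)/(1-\rho)=1+\eps$. We look for a set $R\subseteq P$ such that
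\begin{equation}\label{eq:selective}
\dd(p,R)<\rho\,\dne(p)\qquad\text{for all }p\in P.
\end{equation}
In the terminology of~\cite{FM20}, such a set is \emph{$2/\eps$-selective}. The next lemma is therefore their Theorem~4, with the same constant.

\begin{lemma}\label{lem:coreset}
Every set $R\subseteq P$ satisfying~\eqref{eq:selective} is an $\eps$-coreset.
\end{lemma}

\begin{proof}
Let $q\in\X$, and let $p$ and $x$ be nearest-neighbors of $q$ in $P$ and in $R$, respectively. If they have the same label, we are done. Otherwise $x$ is an enemy of $p$, so $\dd(p,R)\le\rho\,\dd(p,x)$. Hence
\[
\dd(q,x)=\dd(q,R)\le\dd(q,p)+\dd(p,R)\le\dd(q,p)+\rho\,\bigl(\dd(q,p)+\dd(q,x)\bigr).
\]
Rearranging gives $\dd(q,x)\le(1+\eps)\,\dd(q,p)$. Thus $x$ is itself an $\eps$-approximate nearest-neighbor of $q$ in $P$.
\end{proof}

\section{Coreset Computation}

\subsection{An Algorithm for Selective Subsets}\label{sec:scan}

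An \emph{estimate} of a value $t\in[0,\infty]$ is any value in $[t,2t]$. Algorithm~\ref{alg:scan} keeps a point unless its estimates certify that~\eqref{eq:selective} already holds there. The analysis in this subsection is valid however the estimates are chosen.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Training set $P$ and parameter $\rho=\eps/(2+\eps)$}
\KwOut{An $\eps$-coreset $R\subseteq P$}
For every $p\in P$, obtain an estimate $u(p)$ of $\dne(p)$\;
$R\gets\emptyset$\;
\ForEach{$p\in P$, in any order}{
  Obtain an estimate $v(p)$ of $\dd(p,R)$\;
  \lIf{$v(p)\ge\rho\,u(p)/2$}{$R\gets R\cup\{p\}$}
}
\KwRet{$R$}
\caption{Selection from estimates}\label{alg:scan}
\end{algorithm}

\begin{lemma}\label{lem:scan}
The output of Algorithm~\ref{alg:scan} satisfies~\eqref{eq:selective} and has at most $\kappa\,(1+\log\frac1\gamma)\,(36/\rho)^{\ddim}$ points.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:selective} is trivial for a selected point. When a point $p$ is rejected, we have $\dd(p,R)\le v(p)<\rho\,u(p)/2\le\rho\,\dne(p)$, and $R$ only grows afterwards.

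When a point $p$ is selected, its distance to every previously selected point is at least
\[
v(p)/2\ \ge\ \rho\,u(p)/4\ \ge\ \rho\,\dne(p)/4 .
\]
Group the selected points $p$ by their nearest-enemy $e=\nen(p)$ and by the scale $\sigma\in\{\gamma,2\gamma,4\gamma,\dots\}$ for which $\sigma\le\dne(p)<2\sigma$. Since $\sigma\le1$, there are at most $\kappa\,(1+\log\frac1\gamma)$ groups. The points of a group lie in $B(e,2\sigma)$ and are pairwise at least $\rho\sigma/4$ apart, so no ball of radius $\rho\sigma/9$ contains two of them. By~\eqref{eq:cover}, a group has at most $(36/\rho)^{\ddim}$ points.
\end{proof}

\subsection{Subquadratic Algorithm}\label{sec:time}

It remains to supply the estimates. We start with a fixed set, on which we allow ourselves roughly quadratic preprocessing.

\begin{lemma}\label{lem:tree}
A set $S\subseteq\X$ of $s\ge2$ points can be preprocessed in $\bigOh(s^2\log s)$ time so that, for any $q\in\X$, an estimate of $\dd(q,S)$ can be found in $\bigOh(\log s)$ time.
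\end{lemma}

\begin{proof}
Let $\mu=\lambda^{-4}$. We build a binary tree. If $\mu^2s\le1$, then $S$ has constant size and is stored in a leaf. Otherwise, let $B(c,r)$ be a smallest ball that is centered in $S$ and contains at least $\mu^2s$ points of $S$. It contains at least two points, so $r>0$. It is found in $\bigOh(s^2\log s)$ time by sorting the distances from each point. Store $c$ and $r$, and recurse on the two possibly overlapping sets
\[
\Sin=S\cap B(c,4r)\qquad\text{and}\qquad\Sout=S\setminus B(c,r).
\]

\emph{Queries.} At a leaf, compute $\dd(q,S)$ exactly. At an internal node, return the answer for $\Sin$ if $\dd(q,c)\le2r$. Otherwise return the smaller of $\dd(q,c)$ and the answer for $\Sout$.

The result is the distance from $q$ to some point of $S$, so it is at least $\dd(q,S)$. We show by induction that it is at most $2\,\dd(q,y)$, where $y$ is a nearest-neighbor of $q$ in $S$. If $\dd(q,c)\le2r$, then $\dd(c,y)\le\dd(c,q)+\dd(q,y)\le2\,\dd(q,c)\le4r$, so $y\in\Sin$ and induction applies. If $\dd(q,c)>2r$, then either $y\in\Sout$ and induction applies, or $y\in B(c,r)$ and $\dd(q,y)\ge\dd(q,c)-r>\dd(q,c)/2$.

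\emph{Cost.} A ball of radius $r/4$ that contains a point $z\in S$ lies inside $B(z,r/2)$. By the minimality of $r$, it therefore contains fewer than $\mu^2s$ points of $S$. Since $\lambda^4$ balls of radius $r/4$ cover $B(c,4r)$, we get $|\Sin|\le\lambda^4\mu^2s=\mu s$. Also $|\Sout|\le(1-\mu^2)s$, and so
\[
|\Sin|^2+|\Sout|^2\le\theta s^2,\qquad\text{where }\theta=1-\mu^2+\mu^4<1 .
\]
Thus the squared sizes of the sets at depth $j$ sum to at most $\theta^js^2$. It follows that the tree has depth $\bigOh(\log s)$, which bounds the query time, and that it is built in time $\bigOh\bigl(\sum_{j\ge0}\theta^js^2\log s\bigr)=\bigOh(s^2\log s)$.
\end{proof}

Estimates are easy to combine: the minimum of estimates of $\dd(q,S_1),\dots,\dd(q,S_k)$ is an estimate of $\dd(q,S_1\cup\dots\cup S_k)$. Splitting into blocks therefore both removes the quadratic cost and allows insertions.

\begin{lemma}\label{lem:blocks}
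Starting from $S=\emptyset$, any sequence of at most $n$ insertions into $S$ and at most $n$ requests for an estimate of a distance $\dd(q,S)$ can be processed online in $\bigOh(n^{3/2}\log n)$ total time.
\end{lemma}

\begin{proof}
Collect inserted points in a buffer. Whenever it holds $\lceil\sqrt n\rceil$ points, build the tree of Lemma~\ref{lem:tree} on them and empty the buffer. At most $\sqrt n$ trees are built, each in $\bigOh(n\log n)$ time. To answer a request, query every tree, compute the distance to every point of the buffer, and return the minimum. This takes $\bigOh(\sqrt n\log n)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:scan}. By Lemmas~\ref{lem:coreset} and~\ref{lem:scan}, and since $1/\rho\le3/\eps$, its output is an $\eps$-coreset of the stated size.

Three applications of Lemma~\ref{lem:blocks} provide all the estimates. In the first, go through the classes in some order. For each class, request an estimate for every one of its points, and only then insert these points. This estimates the distance from each $p$ to the union of the earlier classes. The second application does the same in reverse order, and so handles the later classes. The smaller of the two values is an estimate $u(p)$ of $\dne(p)$. The third application maintains $S=R$ during the scan and provides the values $v(p)$. Every step is deterministic, and the total time is $\bigOh(n^{3/2}\log n)$.
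\end{proof}

\paragraph{A faster implementation.}
The following is not needed for Theorem~\ref{thm:main}. For sets of at most $n$ points in a space of constant doubling dimension, the structure of Cole and Gottlieb~\cite{CG} supports insertions, and nearest-neighbor queries with any fixed approximation factor greater than $1$, in $\bigOh(\log n)$ time each. Used in place of Lemma~\ref{lem:blocks}, it makes the same three passes run in $\bigOh(n\log n)$ time, again for every $\eps$ and any number of classes.

\end{document}
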